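# Optimal Observation Time for Detecting Malicious Agents in Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer records the beliefs exchanged during adaptive social learning and wants to find the true state of each agent, knowing neither the graph nor the likelihoods. The existing bound on the probability of error decays polynomially in a batch size and has a floor set by a learning rate. We give a detector whose error decays exponentially in the number of observed rounds, under weaker assumptions. We also prove a lower bound for all detectors. For two hypotheses and independent informative agents, and under mild conditions on the parameters, the two bounds determine the optimal observation time up to a constant factor.

## I. Introduction and Related Work

In non-Bayesian social learning [1]–[3], each agent revises its belief with a private observation and then pools it with the beliefs of its neighbors. An agent whose data follow a different hypothesis from the rest, through malice or malfunction, is pulled toward the majority. Its current belief may therefore hide its state.

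Shumovskaia, Kayaalp and Sayed [4] showed that the sequence of public beliefs can reveal that state. Their main theorem bounds the probability of assigning a wrong hypothesis $\theta$ to agent $k$ by
$$
\frac4M\operatorname{Tr}(\mathcal R)\sum_{\theta^\star\in\Theta_k^\star}D_{\rm KL}^{-1}\big(L_k(\theta^\star)\,\|\,L_k(\theta)\big)+O(\mu/\delta^2)+O(1/\delta^5M^2).\tag{1}
$$
Here $M$ is a batch size, $\mu$ a learning rate, $\delta$ the adaptation parameter, and $\mathcal R$ the covariance of the log-likelihood ratios. The bound concerns an infinitely long record, yet it stays positive. It rests on [5, Theorem 2], which assumes $\mathcal R\succ0$ and a "separation principle" that treats estimation errors as independent of recent data.

This work gives exponential bounds for a finite record of $T$ rounds. No separation principle is used, and independent agents need no covariance condition. We also identify the optimal exponent up to constants. Consider $N$ independent agents and two hypotheses, with divergences in $[D,\bar D]$. Let $\tau\le1/\delta$ be the time the network needs to halve a disagreement, and set
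$$
M_\star=\frac1D+N\tau\,\frac{\bar D}{D}\log\frac{2\bar D}{D}.\tag{2}
$$
Under the conditions of Section IV, order $M_\star\log(N/\epsilon)$ rounds are necessary and sufficient to classify all agents with probability $1-\epsilon$. We know of no earlier exponential bound or lower bound for this problem.

Related studies use more information or pursue other goals. The method of [6] needs the expected log-likelihood ratios, that of [7] uses the topology, and [8] changes the protocol. Finite-sample system identification [9], [10] estimates a whole transition matrix, whereas detection depends on the intercept of an autoregression.

Our detector borrows several ideas. Processing data backward in time, with gaps between blocks, comes from the reverse experience replay of Jain et al. [10]. It produces predictable weights, as in online debiasing [11]. The preconditioner approximates the S-divergence mean [12] and is analyzed in the spirit of robust matrix averaging [13]. Boosting confidence with a median is classical. The lower bound combines Le Cam's inequality [14] with Laguerre filters [15].

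## II. Social Learning Model

There are $N$ agents and a set $\Theta=\{\theta_0,\dots,\theta_{H-1}\}$ of hypotheses. The combination matrix $A=[a_{\ell k}]$ is left stochastic and strongly connected, and $a_k$ denotes its $k$th column. At time $i$, agent $k$ observes $\zeta_{k,i}\sim L_k(\cdot|\theta_k^\star)$, where the true state $\theta_k^\star$ may depend on $k$. The observation vectors are i.i.d. over time.

With $\delta\in(0,1)$ and $\rho=1-\delta$, the public and private beliefs evolve as in [3]:
$$
\psi_{k,i}(\theta)\propto L_k^\delta(\zeta_{k,i}|\theta)\,\mu_{k,i-1}^{\rho}(\theta),\qquad
\mu_{k,i}(\theta)\propto\prod_\ell\psi_{\ell,i}^{a_{\ell k}}(\theta).\tag{3}
$$
Following [4], we consider the steady state, by which we mean the stationary solution of (3). The observer knows $\delta$ and sees $\psi_{k,i}$ for all $k$ and $0\le i\le T$.

Write $\operatorname{osc}(x)=\max_kx_k-\min_kx_k$. For an integer $\tau\ge1$, we say that the network has *memory* $\tau$ if
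$$
\operatorname{osc}\big((\rho A^{\mathsf T})^\tau x\big)\le\tfrac12\operatorname{osc}(x)\qquad\text{for all }x.\tag{4}
$$
Since $A^{\mathsf T}$ does not increase oscillation, $\tau=\lfloor1/\delta\rfloor$ is always valid. For a fixed primitive $A$, one can also choose $\tau$ independently of $\delta$.

## III. Inverse Modeling

We keep the standing assumption of [4].

**Assumption 1 (Bounded likelihoods).** For some $b<\infty$, we have $|\log(L_k(\zeta|\theta)/L_k(\zeta|\theta'))|\le b$ for all $k,\zeta,\theta,\theta'$. ∎

Throughout, $c$ and $C$ are positive constants that depend only on $b$ and may change from line to line. The symbol $\asymp$ denotes equality up to such constants. Unmarked norms are Euclidean or spectral, and $R^+$ is the pseudoinverse of $R$.

Let $D_k(\theta\|\theta')=D_{\rm KL}(L_k(\theta)\|L_k(\theta'))$. Fix $0<D\le\bar D\le b$ such that all nonzero $D_k(\theta\|\theta')$ lie in $[D,\bar D]$. The goal is to recover the sets $\Theta_k^\star=\{\theta:L_k(\theta)=L_k(\theta_k^\star)\}$. They are determined by the informativeness levels
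$$
d_k(\theta,\theta')=\mathbb E\log\frac{L_k(\zeta_{k,i}|\theta)}{L_k(\zeta_{k,i}|\theta')}=D_k(\theta_k^\star\|\theta')-D_k(\theta_k^\star\|\theta).\tag{5}
$$

**Lemma 1 (Mean and variance).** Let $\sigma_k^2$ be the variance of the log-ratio in (5), and write $d_k=d_k(\theta,\theta')$. Then
$$
\sigma_k^2\asymp D_k(\theta\|\theta'),\qquad |d_k|\le\bar D,\qquad d_k^2\le C\bar D\sigma_k^2.
$$

*Proof.* Call the log-ratio $Y$. Its variances under any two hypotheses differ by a factor of at most $e^b$, because $\operatorname{Var}Y=\min_x\mathbb E(Y-x)^2$. Since $\mathbb E_\theta e^{-Y}=1$ and $|Y|\le b$,
$$
D_k(\theta\|\theta')=\mathbb E_\theta[e^{-Y}-1+Y]\ge c\,\mathbb E_\theta Y^2,\qquad
D_k(\theta\|\theta')=\log\mathbb E_\theta e^{-(Y-\mathbb E_\theta Y)}\le C\operatorname{Var}_\theta Y.
$$
This proves the first claim, and (5) gives the second.

Let $V=L_k(\zeta|\theta)/L_k(\zeta|\theta_k^\star)$. The first inequality above, applied to $(\theta_k^\star,\theta)$, gives $\mathbb E(1-V)^2\le C\,\mathbb E\log^2V\le C\bar D$. Now
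$$
d_k=D_k(\theta\|\theta')+\mathbb E[(Y-d_k)(1-V)],
$$
and both terms are at most $C\sigma_k\sqrt{\bar D}$ in absolute value. ∎

To estimate $d_k(\theta,\theta')$, choose a list of $q$ pairs of hypotheses that starts with $(\theta,\theta')$. The *single* list contains only this pair. The *pooled* list also contains $(\theta_0,\theta_j)$ for $1\le j<H$, so that $q=H$.

Let $\delta X_i$ and $\mathcal L_i$ be the $N\times q$ matrices of public log-belief ratios and log-likelihood ratios for the listed pairs. Taking logarithms in (3) gives, as in [6],
$$
X_i=\rho A^{\mathsf T}X_{i-1}+\mathcal L_i.\tag{6}
$$
Put $\bar{\mathcal L}=\mathbb E\mathcal L_i$ and $R=\mathbb E(\mathcal L_i-\bar{\mathcal L})(\mathcal L_i-\bar{\mathcal L})^{\mathsf T}$. The matrix $\mathcal R$ in (1) is defined in the same way from the pairs $(\theta_0,\theta_j)$ alone. Hence $R\succeq\mathcal R$ for the pooled list.

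Let $Q=I-\mathbf 1\mathbf 1^{\mathsf T}/N$ and $W_i=QX_i$. Since $a_k=Qa_k+\mathbf 1/N$, row $k$ of (6) is a regression in dimension $p=N+q$:
$$
y_i=Z_i^{\mathsf T}\beta+\xi_i,\qquad
Z_i=\begin{bmatrix}I_q\\W_{i-1}\end{bmatrix},\qquad
\beta=\begin{bmatrix}\bar{\mathcal L}^{\mathsf T}e_k\\\rho a_k\end{bmatrix}.\tag{7}
$$
The response $y_i=X_i^{\mathsf T}e_k-\rho X_{i-1}^{\mathsf T}\mathbf 1/N$ is observed, and the noise is $\xi_i=(\mathcal L_i-\bar{\mathcal L})^{\mathsf T}e_k$. The first entry of $\beta$ is $d_k(\theta,\theta')$.

---

**Algorithm 1: Backward estimation of heterogeneous states**

**Data:** the public beliefs, $\delta$, $D$, and a block length $M\le T/4$.

Set $K=\lfloor T/(4M)\rfloor$ and $\mathcal I_j=\{(2j-1)M+1,\dots,2jM\}$. For each agent $k$ and each pair of distinct hypotheses, taken in one order:

1. For $1\le j\le2K$, compute
$$
G_j=\frac1M\sum_{i\in\mathcal I_j}Z_iZ_i^{\mathsf T}+\frac1{M^2}\operatorname{diag}(0_q,I_N)\succ0,\qquad g_j=\frac1M\sum_{i\in\mathcal I_j}Z_iy_i.
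$$
2. Starting from $S_0=\frac1K\sum_{j\le K}G_j$, iterate $S_{l+1}=\Phi(S_l)$ and set $P=S_K^{-1}$, where
$$
\Phi(S)=\frac2K\sum_{j\le K}(G_j^{-1}+S^{-1})^{-1}.
$$
3. Set $\beta_{2K+1}=S_0^{-1}\frac1K\sum_{j\le K}g_j$. For $j=2K,2K-1,\dots,K+1$, compute
$$
\beta_j=\beta_{j+1}+P(g_j-G_j\beta_{j+1}).
$$
4. Let $\widehat d_k(\theta,\theta')=-\widehat d_k(\theta',\theta)$ be a median of the first entries of $\beta_{K+1},\dots,\beta_{2K}$.

**Result:** $\widehat\Theta_k=\{\theta:\widehat d_k(\theta,\theta')\ge-D/2\text{ for all }\theta'\ne\theta\}$.

---

**Theorem 1 (Probability of error).** Let Assumption 1 hold, together with one of the following conditions, where $C$ is sufficiently large.

**(a)** Observations are independent across agents, $D_k(\theta\|\theta')>0$ for all $k$ and $\theta\ne\theta'$, the single list is used, and
$$M\ge C(M_\star+\tau\log M).$$

**(b)** Observations are independent across agents, the single list is used, and
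$$M\ge C\Big(\frac1D+N\tau\frac{\bar D}D\log M\Big),\qquad M\ge2.$$

**(c)** The dependence across agents is arbitrary, $\mathcal R\succeq rI$ for some $r\in(0,1]$, the pooled list is used, and
$$M\ge C\Big(\frac{HN\tau}{rD^2}+\tau\log M\Big).$$

Then, for every agent $k$ and every $\theta\notin\Theta_k^\star$,
$$
\mathbb P\{\theta\in\widehat\Theta_k\}\le6(N+q)\,e^{-cT/M}.\tag{8}
$$
Moreover,
$$
\mathbb P\{\widehat\Theta_k\ne\Theta_k^\star\text{ for some }k\}\le6NH^2(N+q)\,e^{-cT/M}.\tag{9}
$$

*Proof.* Fix an agent and a pair of hypotheses. Steps 1–4 bound the error of $\widehat d_k$ in terms of a quantity $\kappa$, which Step 5 controls.

**Step 1: change of coordinates.** Let $B=\rho QA^{\mathsf T}$. Since $QA^{\mathsf T}\mathbf 1=0$, we have $B=BQ$ and $W_i=BW_{i-1}+Q\mathcal L_i$. By (4),
$$
\|B^tQx\|_\infty\le2^{-\lfloor t/\tau\rfloor}\operatorname{osc}(x).\tag{10}
$$
Thus the entries of $W_i$ are bounded by $4b\tau$, and the spectral radius of $B$ is at most $2^{-1/\tau}$. Define $\bar W=\mathbb EW_i$ and
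$$
\Sigma=\sum_{t\ge0}B^tQRQ(B^t)^{\mathsf T},\qquad
\Omega=\Sigma+M^{-2}I,\qquad
F=\begin{bmatrix}I_q&0\\\bar W&\Omega^{1/2}\end{bmatrix}.
$$
Then $\Sigma=\mathbb E(W_i-\bar W)(W_i-\bar W)^{\mathsf T}$ and $\mathbb EG_j=FF^{\mathsf T}$. If $\bar w$ is the first column of $\bar W$, then
$$
\|F^{-1}e_1\|^2=1+\kappa,\qquad\kappa=\bar w^{\mathsf T}\Omega^{-1}\bar w.
$$
Set $\widetilde G_j=F^{-1}G_jF^{-\mathsf T}$ and $s_j=F^{-1}(g_j-G_j\beta)$.

In cases (a) and (b), split each $\mathcal L_i-\bar{\mathcal L}$ into its $N$ coordinate components. In case (c), keep it whole. This yields independent zero-mean pieces $\Xi_\alpha$, each attached to one time instant, such that
$$
\Xi_\alpha\Xi_\alpha^{\mathsf T}\preceq\chi R.\tag{11}
$$
Here $\chi=C/D$ in (a) and (b), by Lemma 1, and $\chi=CHN/r$ in (c). In every case the hypothesis gives
$$
M\ge C(qN\tau+\chi+\tau\log M),\tag{12}
$$
with $C$ as large as we need.

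**Step 2: moments of one block.** Let $\mathcal F_j$ be generated by the observations up to time $2jM$. Put $\eta=1/2000$, $\sigma^2=\|\mathbb E\xi_i\xi_i^{\mathsf T}\|$ and $\nu=\sigma\sqrt{2/M}+1/M$. We claim that
$$
\mathbb E[(\widetilde G_j-I)^2\mid\mathcal F_{j-1}]\preceq\eta^2I,\qquad
\mathbb E[s_js_j^{\mathsf T}\mid\mathcal F_{j-1}]\preceq\nu^2I.\tag{13}
$$

We first work without conditioning. Let $U_i=\Omega^{-1/2}(W_{i-1}-\bar W)$, and let $U$ be the $N\times qM$ matrix that places the $U_i$, $i\in\mathcal I_j$, side by side. Then $\mathbb EUU^{\mathsf T}\preceq MI$ and
$$
M(\widetilde G_j-I)=\begin{bmatrix}0&\sum_iU_i^{\mathsf T}\\\sum_iU_i&UU^{\mathsf T}-\mathbb EUU^{\mathsf T}\end{bmatrix}.\tag{14}
$$

Consider the $M\times M$ matrix $\mathcal T=[\mathbb E\operatorname{Tr}(U_i^{\mathsf T}U_{i'})]$. The columns of $W_i-\bar W$ lie in the range of $\Sigma$, on which $\Omega^{-1}\preceq\Sigma^+$. Therefore
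$$
\mathcal T\preceq\big[\operatorname{Tr}(\Sigma^+B^{|i-i'|}\Sigma)\big].
$$
That range is invariant under $B$, because $B\Sigma B^{\mathsf T}\preceq\Sigma$. Each entry on the right is thus the trace of a restriction of $B^{|i-i'|}$, and has modulus at most $N2^{-|i-i'|/\tau}$. Summing along rows gives $\|\mathcal T\|\le4N\tau$. Consequently,
$$
\mathbb E\Big\|\sum_iU_i\Big\|_{\rm F}^2\le4N\tau M,\qquad\|\mathbb EU^{\mathsf T}U\|\le4qN\tau.\tag{15}
$$
For the second bound, group the columns of $U$ by pair of hypotheses. The expected Gram matrices of the $q$ groups sum to $\mathcal T$, and Cauchy–Schwarz costs a factor $q$.

Write $U=\sum_\alpha V_\alpha$, where $V_\alpha$ is the contribution of $\Xi_\alpha$. Its nonzero blocks are $\Omega^{-1/2}B^tQ\Xi_\alpha$ for distinct $t$, so (11) gives $V_\alpha V_\alpha^{\mathsf T}\preceq\chi I$. Expand $(UU^{\mathsf T}-\mathbb EUU^{\mathsf T})v$ and group the terms by the set $\{\alpha,\alpha'\}$. Distinct groups are orthogonal in $L^2$. For $\|v\|\le1$, this gives
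$$
\begin{aligned}
\mathbb E\|(UU^{\mathsf T}-\mathbb EUU^{\mathsf T})v\|^2
&\le2\sum_{\alpha\ne\alpha'}\mathbb E\|V_\alpha V_{\alpha'}^{\mathsf T}v\|^2+\sum_\alpha\mathbb E\|V_\alpha V_\alpha^{\mathsf T}v\|^2\\
&\le\big(2\|\mathbb EU^{\mathsf T}U\|+\chi\big)\sum_\alpha\mathbb E\|V_\alpha^{\mathsf T}v\|^2\\
&\le(8qN\tau+\chi)M.
\end{aligned}
$$
With (12), (14) and (15), we obtain $\mathbb E(\widetilde G_j-I)^2\preceq(\eta/2)^2I$.

To condition, replace all observations up to time $2(j-1)M$ by an independent copy. The resulting matrix $\widetilde G_j^\circ$ has the law of $\widetilde G_j$ and is independent of $\mathcal F_{j-1}$. By (10) and (12), each $U_i$ in the block has norm at most $CM^2$ and changes by at most $CM^22^{-M/\tau}$. Hence
$$
\|\widetilde G_j-\widetilde G_j^\circ\|\le CM^42^{-M/\tau}\le\eta/2.
$$
This proves the first part of (13). In particular, $\mathbb E[\widetilde G_j|\mathcal F_{j-1}]\preceq2I$.

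For the second part, (7) gives
$$
s_j=\frac1M\sum_{i\in\mathcal I_j}F^{-1}Z_i\xi_i-\frac1{M^2}\begin{bmatrix}0\\\rho\,\Omega^{-1/2}a_k\end{bmatrix}.
$$
The first term is a sum of martingale differences. Its conditional second moment is at most $(\sigma^2/M)\mathbb E[\widetilde G_j|\mathcal F_{j-1}]\preceq(2\sigma^2/M)I$. The second term has norm at most $1/M$. This proves (13).

**Step 3: the preconditioner.** The recursions of the algorithm commute with the substitutions $G_j\mapsto\widetilde G_j$, $g_j\mapsto F^{-1}g_j$ and $\beta_j\mapsto F^{\mathsf T}\beta_j$. In Steps 3 and 4, the symbols $S_l$, $\Phi$ and $P$ refer to these coordinates.

For $t>0$, let $\varphi_t(x)=2x/(x+t)$, so that $\Phi(tI)/t=\frac1K\sum_{j\le K}\varphi_t(\widetilde G_j)$. For $x\ge0$ we have $0\le\varphi_t(x)\le2$ and $|\varphi_t(x)-\varphi_t(1)|\le2|x-1|$. By (13),
$$
\big\|\mathbb E[\varphi_t(\widetilde G_j)\mid\mathcal F_{j-1}]-\varphi_t(1)I\big\|\le2\eta.
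$$
The matrix Azuma inequality [16, Theorem 7.1] states that $K$ symmetric $p\times p$ martingale differences $Y_j$ with $\|Y_j\|\le2$ satisfy
$$
\mathbb P\Big\{\lambda_{\max}\Big(\sum_jY_j\Big)\ge K\eta\Big\}\le pe^{-K\eta^2/32}.
$$
Apply it to the lower tail at $t_-=1-10\eta$ and the upper tail at $t_+=1+10\eta$. We have $\varphi_{t_-}(1)\ge1+5\eta$ and $\varphi_{t_+}(1)\le1-4\eta$, and $\varphi_t$ decreases in $t$. Outside an event of probability $2pe^{-K\eta^2/32}$, it follows that
$$
\Phi(t_-I)\succeq t_-I,\qquad\Phi(tI)\preceq(1-\eta)tI\quad\text{for all }t\ge t_+.\tag{16}
$$
Let $\bar s=\frac1K\sum_{j\le K}s_j$. By Markov's inequality, outside an event of probability $2pe^{-\eta K}+p2^{-K/2}$,
$$
\|S_0\|\le e^{\eta K},\qquad\|\bar s\|\le2^{K/4}\nu.\tag{17}
$$

Work from now on in the event where (16) and (17) hold. It belongs to $\mathcal F_K$. The harmonic–arithmetic mean inequality gives $t_-I\preceq\Phi(t_-I)\preceq(S_0+t_-I)/2$, so $S_0\succeq t_-I$. The map $\Phi$ is monotone, and therefore
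$$
S_l\succeq t_-I,\qquad\|S_{l+1}\|\le(1-\eta)\max\{t_+,\|S_l\|\}.
$$
It follows that $t_-I\preceq S_K\preceq t_+I$. Thus $\|I-P\|\le11\eta$ and $\|P\|\le2$. For $j>K$ and any $\mathcal F_{j-1}$-measurable vector $v$, (13) now gives
$$
\mathbb E\big[\|(I-\widetilde G_jP)v\|^2\mid\mathcal F_{j-1}\big]\le\eta_1^2\|v\|^2,\qquad\eta_1=13\eta.\tag{18}
$$

**Step 4: most iterates are accurate.** The errors $\Delta_j=F^{\mathsf T}(\beta_j-\beta)$ satisfy
$$
\Delta_j=(I-P\widetilde G_j)\Delta_{j+1}+Ps_j,\qquad\Delta_{2K+1}=S_0^{-1}\bar s.
$$
Let $v=F^{-1}e_1/\sqrt{1+\kappa}$. For $K<j\le2K$, define $v_{j,0}=v$ and $v_{j,l}=(I-\widetilde G_{j+l-1}P)v_{j,l-1}$. With $n_j=2K+1-j$,
$$
v^{\mathsf T}\Delta_j=\sum_{l=1}^{n_j}v_{j,l-1}^{\mathsf T}Ps_{j+l-1}+v_{j,n_j}^{\mathsf T}\Delta_{2K+1}.\tag{19}
$$
Because the pass runs backward, the weight on each $s_t$ is $\mathcal F_{t-1}$-measurable.

Call an interval $\{j,\dots,j+l-1\}\subseteq\{K+1,\dots,2K\}$ *faulty* if
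$$
\|v_{j,l}\|>2^{-l}\qquad\text{or}\qquad|v_{j,l-1}^{\mathsf T}Ps_{j+l-1}|>2^{-l}\cdot2\nu/\eta_1.
$$
This event belongs to $\mathcal F_{j+l-1}$. By (13), (18) and Markov's inequality, its probability given $\mathcal F_{j-1}$ is at most $2(4\eta_1^2)^l\le6^{-4l}$. By successive conditioning, a fixed family of disjoint intervals of total length $l$ is entirely faulty with probability at most $6^{-4l}$.

Call $j$ *bad* if a faulty interval starts at $j$. Choose such an interval at the first bad index, then one at the first bad index beyond its end, and so on. This covers all bad indices by disjoint faulty intervals. There are at most $3^K$ families of disjoint intervals, since each index starts an interval, continues one, or is uncovered. Hence the probability of at least $K/4$ bad indices is at most $3^K6^{-K}=2^{-K}$.

Otherwise, more than $K/2$ indices are not bad and have $n_j\ge K/4$. For each of them, (17) and (19) give $|v^{\mathsf T}\Delta_j|\le(2/\eta_1+2)\nu$. The median inherits this bound. We conclude that, with probability at least $1-6pe^{-cK}$,
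$$
|\widehat d_k-d_k|\le C\sqrt{1+\kappa}\,\Big(\frac\sigma{\sqrt M}+\frac1M\Big).\tag{20}
$$

**Step 5: bounds on $\kappa$.** Write $\|x\|_*^2=x^{\mathsf T}\Omega^{-1}x$. For finitely many vectors $u_t$ in the range of $R$, Cauchy–Schwarz and the definition of $\Sigma$ give
$$
\Big\|\sum_tB^tQu_t\Big\|_*^2\le\sum_tu_t^{\mathsf T}R^+u_t.\tag{21}
$$
Let $m$ be the first column of $\bar{\mathcal L}$. For an integer $J\ge0$, split
$$
\bar w=\sum_{t<J\tau}B^tQm+w',\qquad m'=w'-Bw'=B^{J\tau}Qm.
$$
By (10), $\|w'\|_\infty\le4\tau2^{-J}\|m\|_\infty$ and $\|m'\|_\infty\le2\cdot2^{-J}\|m\|_\infty$.

For independent agents, $R$ is diagonal. Lemma 1 shows that $m$ lies in its range and that $m^{\mathsf T}R^+m\le CN\bar D$. Thus (21) gives $\|\bar w-w'\|_*^2\le CJN\tau\bar D$.

In case (b), we use $\|w'\|_*\le M\|w'\|\le CM^22^{-J}$ and take $J=\lceil2\log_2M\rceil$.

In cases (a) and (c), we have $R\succeq rI$, with $r=cD$ in (a). A telescoping sum gives
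$$
w'=\sum_{t<\tau}B^t\Big[\Big(1-\frac t\tau\Big)w'-\Big(1-\frac{t+1}\tau\Big)Bw'\Big]
=\sum_{t<\tau}B^tQ\Big[\frac{w'}\tau+\Big(1-\frac{t+1}\tau\Big)m'\Big].
$$
By (21), $\|w'\|_*^2\le36N\tau4^{-J}\|m\|_\infty^2/r$. Recall that $\|m\|_\infty\le\bar D$. Take $J=\lceil\log_4(\bar D/D)\rceil$ in (a) and $J=0$ in (c). Altogether,
$$
1+\kappa\le C\times\begin{cases}1+N\tau\bar D\log(2\bar D/D)&\text{in (a)},\\1+N\tau\bar D\log M&\text{in (b)},\\N\tau/r&\text{in (c)}.\end{cases}\tag{22}
$$

**Step 6: the decision.** Consider a pair with at least one member in $\Theta_k^\star$. In (a) and (b), Lemma 1 gives $\sigma^2\le C|d_k|$, and (22) gives $M\ge C'(1+\kappa)/D$ with $C'$ as large as needed. In (c), we have $\sigma^2\le Hb^2$ and $M\ge C'H(1+\kappa)/D^2$. In every case, (20) implies
$$
|\widehat d_k-d_k|<\tfrac12\max\{D,|d_k|\}.\tag{23}
$$
If $\theta\notin\Theta_k^\star$, then $d_k(\theta,\theta_k^\star)\le-D$, so (23) for this one pair excludes $\theta$. Since $K\ge T/(8M)$, this proves (8).

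If $\theta\in\Theta_k^\star$, then $d_k(\theta,\theta')\ge0$ for all $\theta'$, so (23) for these pairs retains $\theta$. A union bound over agents and pairs proves (9). ∎

Case (c) covers the setting of (1) and removes its floor: for a fixed admissible $M$, the error tends to zero exponentially in $T$. Case (b) allows agents with no information at all, for which $\mathcal R$ is singular. Bound (9) also controls the omission of valid hypotheses, which (1) does not address.

The parameter $\delta$ enters the bounds only through $\tau$. On a fixed primitive network, the guarantee is therefore uniform as $\delta\to0$.

If every $\Theta_k^\star$ is a singleton, (23) allows the threshold $-D/2$ to be replaced by $0$. For a target error $\epsilon$, one may then take $M=\lfloor T/(C\log(NH/\epsilon))\rfloor$. This choice needs no knowledge of $D$, $\bar D$ or $\tau$, and it succeeds once it meets the condition of the theorem.

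## IV. Performance Limits

Let $\mathcal C$ be the class of strongly connected networks with $N$ agents, two hypotheses, adaptation parameter $\delta$ and memory $\tau$, in which Assumption 1 holds, observations are independent across agents, and both divergences of every agent lie in $[D,\bar D]$. A detector is any function of the observed beliefs, possibly randomized.

**Theorem 2 (Lower bound).** Suppose that $2\le\tau\le1/\delta$, $CD\le\bar D\le b$ and $N\ge C\log(\bar D/D)$. For every $T\ge1$ and every detector,
$$
\sup_{\mathcal C}\ \mathbb P\{\widehat\Theta_k\ne\Theta_k^\star\text{ for some }k\}\ge c\min\{1,Ne^{-CT/M_\star}\}.\tag{24}
$$
If the detector never returns an empty set, then some network in $\mathcal C$ has an agent $k$ and a hypothesis $\theta\notin\Theta_k^\star$ with $\mathbb P\{\theta\in\widehat\Theta_k\}\ge ce^{-CT/M_\star}$.

*Proof.* We construct a linear combination of log-beliefs that is nearly a nonzero constant. An agent can then mask a change of state by shifting its weights along this combination.

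**Step 1: likelihoods.** Let $u$ have density $f(u)=\cos^2(\pi u/2)$ on $[-1,1]$. Its variance is $1/3-2/\pi^2>1/8$. For $0<s\le\min\{1,b\}/2$, put $m(s)=\log\mathbb Ee^{su}$, so that $s^2/17\le m(s)\le s^2/2$.

Let $f_s$ be the density of $m(s)+su$. By the symmetry of $u$, the function $e^{-\zeta}f_s(\zeta)$ is also a density. An agent of type $(s,+)$ has true state $\theta_0$ and likelihoods
$$
L(\zeta|\theta_0)=f_s(\zeta),\qquad L(\zeta|\theta_1)=e^{-\zeta}f_s(\zeta).
$$
Type $(s,-)$ exchanges the roles of $\theta_0$ and $\theta_1$. The log-likelihood ratio of type $(s,\pm)$ is distributed as $\pm m(s)+su$. Assumption 1 holds, and both divergences are of order $s^2$ by the first claim of Lemma 1.

We use two strengths, $s^2=C_1D$ and $\bar s^2=c_1\bar D$. The constants are chosen so that both strengths are admissible and all divergences lie in $[D,\bar D]$. Put
$$
m=m(s),\qquad\bar m=m(\bar s),\qquad\omega=s/\bar s,\qquad n=\lfloor\log_{1000}(1/\omega)\rfloor.
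$$
Our hypotheses give
$$
1\le n\le N_0:=\lfloor N/5\rfloor,\qquad n\asymp\log(2\bar D/D),\qquad\omega\le1000^{-n},\qquad m/\bar m\le9\omega^2.\tag{25}
$$

**Step 2: an auxiliary network.** Put $\rho_0=1-1/\tau\in[1/2,\rho]$. We first study the stationary recursion
$$
x_i=\rho_0A_0^{\mathsf T}x_{i-1}+\mathcal L_i\tag{26}
$$
for a reducible matrix $A_0$. Step 5 transfers the result to $\mathcal C$.

The *background* consists of two groups, of signs $+$ and $-$. Each has layers $0,\dots,n-1$.

- Layer $0$ has $N_0$ agents of type $(\bar s,\pm)$, each with self-weight $1$.
- Every later layer has $\lfloor N_0/n\rfloor$ agents of type $(s,\pm)$. Each has self-weight $\rho_0$ and spreads weight $1/\tau$ uniformly over the preceding layer.

The remaining agents, at least $N/5$ of them, are *targets*. They listen only to the background, and nobody listens to them.

Let $z$ denote the unit delay and put $\alpha=\rho_0^2$. The filter from one layer average to the next is
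$$
\Gamma(z)=\frac{\rho_0z/\tau}{1-\alpha z}.
$$
For a filter, let $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the norms of its coefficient sequence. Then $\|\Gamma\|_1\le1$. Consider the all-pass filter
$$
\phi(z)=\frac{z-\alpha}{1-\alpha z}=-\alpha+\frac{\tau(1-\alpha^2)}{\rho_0}\,\Gamma(z).
$$
The coefficient of $\Gamma$ is at most $8$. Hence
$$
\frac1n\sum_{j<n}\phi^j=\sum_{j<n}\gamma_j\Gamma^j\qquad\text{with}\qquad\sum_j|\gamma_j|\le9^n.
$$

Let $Y_i^\pm$ be the sum over $j$ of $\gamma_j$ times the average of $x_i$ over layer $j$ of group $\pm$. The average input of layer $j$ reaches $Y^\pm$ through the filter
$$
\Psi_0=\frac{\sum_{l<n}\phi^l}{n(1-\rho_0z)},\qquad
\Psi_j=\frac{\sum_{l\ge j}\gamma_l\Gamma^{l-j}}{1-\alpha z}\quad(j\ge1).
$$
All these filters satisfy $\|\Psi_j\|_1\le9^n\tau$ and $\|\Psi_j\|_2^2\le81^n\tau$. Also, $\Psi_0(1)=\tau$.

The filter $\Psi_0$ has much smaller energy. Since $|\phi|=1$ on the unit circle, Cauchy's formula gives, for $l\ge j$,
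$$
\Big\langle\frac{\phi^l}{1-\alpha z},\frac{\phi^j}{1-\alpha z}\Big\rangle=\frac{\phi(\alpha)^{l-j}}{1-\alpha^2}.
$$
This vanishes for $l>j$, which is the usual orthogonality of Laguerre filters. Moreover, $|1-\alpha z|\le2|1-\rho_0z|$ on the circle. Therefore $\|\Psi_0\|_2^2\le4\tau/n$.

Set $Y_i=Y_i^+-Y_i^-$. Using (25), we obtain
$$
\begin{aligned}
\mathbb EY_i&\ge2\tau(\bar m-n9^nm)\ge\tau\bar m,\\
\operatorname{Var}Y_i&\le2\Big(\frac{4\tau\bar s^2}{nN_0}+\frac{2n^281^n\tau s^2}{N_0}\Big)\le\frac{10\tau\bar s^2}{nN_0},\\
|Y_i-\mathbb EY_i|&\le2\cdot9^n\tau(\bar s+ns)\le4\cdot9^n\tau\bar s.
\end{aligned}\tag{27}
$$

**Step 3: the targets.** We have $Y_i=v^{\mathsf T}x_i$, where $v$ is supported on the background, $\mathbf 1^{\mathsf T}v=0$ and $\|v\|_1\le2\cdot9^n$. Let $\lambda=2m/(\rho_0\mathbb EY_i)$. By (25) and (27), $\lambda\|v\|_1\le2$. There are therefore probability vectors $a^+,a^-$ on the background with $a^--a^+=\lambda v$.

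Give the targets independent uniform signs. A target of sign $\pm$ has type $(s,\pm)$ and weight vector $a^\pm$. Given the entire background trajectory, its values
$$
x_{k,i}=\rho_0(a^\pm)^{\mathsf T}x_{i-1}\pm m+su_{k,i}
$$
are independent over time under either sign. The two signs give locations that differ by $sh_i$, where
$$
h_i=\frac{2m\,(Y_{i-1}-\mathbb EY_{i-1})}{s\,\mathbb EY_{i-1}}.
$$
By (25) and (27),
$$
|h_i|\le72\cdot9^n\omega<\frac34,\qquad\mathbb Eh_i^2\le\frac{C\omega^2}{N\tau n}.
$$

Alternatively, we may take $a^+=a^-$. Then $|h_i|=2m/s\le s\le1/2$, and $h_i^2\le CD$. The better of these two choices satisfies
$$
|h_i|\le3/4,\qquad\mathbb Eh_i^2\le C/M_\star.\tag{28}
$$

**Step 4: testing.** The derivative of $\sqrt f$ has squared $L^2$ norm $\pi^2/4$. For $|h|\le3/4$, it follows that
$$
\int\sqrt{f(u)f(u-h)}\,du\ge1-\frac{\pi^2h^2}8\ge e^{-3h^2}.
$$
Le Cam's inequality [14] states that $\int\min\{f_0,f_1\}\ge\frac12\big(\int\sqrt{f_0f_1}\big)^2$ for any two densities. Even if the background is revealed, the conditional Bayes error for each target is therefore at least
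$$
\frac14\exp\Big(-6\sum_{i=0}^Th_i^2\Big).
$$
By (28) and Markov's inequality, this is at least $\frac14e^{-CT/M_\star}$ with probability at least $1/2$.

Given the background, the pairs consisting of a target's sign and its trajectory are independent. The best probability of guessing all signs is thus the product of the individual best probabilities. Averaged over the signs, every detector errs with probability at least
$$
\frac12\Big[1-\exp\Big(-\frac N{20}e^{-CT/M_\star}\Big)\Big]\ge c\min\{1,Ne^{-CT/M_\star}\}.
$$
It errs on a given target with probability at least $\frac18e^{-CT/M_\star}$. With two hypotheses, an incorrect nonempty output contains the wrong hypothesis. Both claims therefore hold for the model (26), even with the background revealed.

**Step 5: return to $\mathcal C$.** Let agent $1$ belong to the background, and set
$$
A=\frac{\rho_0}\rho A_0+\Big(1-\frac{\rho_0}\rho\Big)e_1\mathbf 1^{\mathsf T}.
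$$
The stationary solution of (6) is $X_i=x_i+o_i\mathbf 1$, where $o_i=\rho o_{i-1}+(\rho-\rho_0)x_{1,i-1}$. The offset $o_i$ is a function of the revealed background, so the bounds of Step 4 still apply.

For $0<t<1$, the matrix $A_t=(1-t)A+t\mathbf 1\mathbf 1^{\mathsf T}/N$ is positive and satisfies $\operatorname{osc}(\rho A_t^{\mathsf T}x)\le\rho_0\operatorname{osc}(x)$. Since $\rho_0^\tau\le1/2$, it defines a network in $\mathcal C$.

Drive all these networks with the same inputs. As $t\to0$, the state $X_{-1}$ under $A_t$ converges to the state under $A$. The vector $\mathcal L_i$ has a bounded continuous density. Conditioning on $X_{-1}$ and using dominated convergence shows that the density of $(X_0,\dots,X_T)$ converges pointwise. By Scheffé's lemma, the laws converge in total variation. There are finitely many sign patterns, so both lower bounds pass to $\mathcal C$ after $c$ is reduced. ∎

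**Corollary 1 (Optimal observation time).** Assume the conditions of Theorem 2 and $N\ge\log(\tau/D)$. Let $T^\star(\epsilon)$ be the least $T\ge1$ for which some detector recovers all true states with probability at least $1-\epsilon$ on every network in $\mathcal C$. For $0<\epsilon\le c$,
$$
T^\star(\epsilon)\asymp\Big(\frac1D+N\tau\frac{\bar D}D\log\frac{2\bar D}D\Big)\log\frac N\epsilon,
$$
and Algorithm 1 attains this order.

*Proof.* Inequality (24) forces $T\ge cM_\star\log(cN/\epsilon)$. For small $\epsilon$, this is of order $M_\star\log(N/\epsilon)$.

For the upper bound, $M_\star\le CN(\tau/D)^2$ gives $\tau\log M_\star\le CN\tau\le CM_\star$. Hence $M=\lceil C'M_\star\rceil$ satisfies condition (a) of Theorem 1 when $C'$ is large. Now apply (9). ∎

If $A$ were known, the log-likelihood ratios could be read from (6). Lemma 1 and Bernstein's inequality would then give an observation time of order $D^{-1}\log(N/\epsilon)$. The second term of $M_\star$ is thus the cost of not knowing the graph. For agents of comparable quality, this cost is additive and of order $N\tau\log(N/\epsilon)$. For $\delta\le1/2$, the worst case over all graphs is obtained with $\tau=\lfloor1/\delta\rfloor$.

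In the range of Corollary 1, case (b) of Theorem 1 is optimal up to a logarithmic factor, since it includes $\mathcal C$. We do not claim that case (c) is optimal. The constants in the proofs are large, and we have not tried to reduce them.
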